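# How Many Rounds Does Online Fine-Tuning of Diffusion Models Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Online fine-tuning alternates between training a diffusion model on a surrogate reward and collecting feedback on its samples. When infeasible designs carry no reward, the learner relies on these models to find designs worth testing, and the number of sequential training rounds becomes a cost of its own. We determine this cost in a black-box model on a finite design space, where a training run returns exact samples from the KL-regularized optimum of any chosen surrogate reward.

Let $D$ bound the eluder dimension of the reward class at an inverse-polynomial scale, let $\alpha\le1$ be the KL weight, and allow $M$ parallel runs per round. For constant accuracy and budgets polynomial in $D$, the number of rounds needed in the worst case over reward classes is
$$\tilde\Theta\Big(\min\Big\{\frac DM+\sqrt D,\ \frac1\alpha\Big\}\Big).$$
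A method that trains one model per round, such as SEIKO, needs $\tilde\Omega(\min\{d,1/\alpha\})$ rounds already for $d$-dimensional linear rewards. With enough parallel runs, $\tilde O(\sqrt D)$ rounds suffice for every class. The upper bound counts oracle calls and is not a claim of computational efficiency.

## 1 Introduction

A pre-trained diffusion model describes which images, proteins or molecules are feasible. Uehara et al. (2024) use this to formulate online fine-tuning as a bandit problem with an unusual feature. The reward model is correct only on the support of the pre-trained model, and the reward is zero elsewhere. A learner therefore cannot write down an informative experimental design and test it. It must first make the diffusion model produce informative designs. Their algorithm, SEIKO, does so by repeatedly fine-tuning on an optimistic reward.

Their regret guarantee uses one diffusion update per feedback query, while their experiments use four updates in total. They remark that the guarantee extends to batches. For linear bandits with a known action set, very few batches suffice. This raises a question: how far can the number of sequential updates be reduced by larger batches, better bonuses, or training many models at once?

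We answer it up to logarithmic factors, treating each update as an exact black-box sampler (Table 1).

**Table 1.** Worst-case rounds for classes of eluder dimension $D$, up to logarithmic factors, with constant accuracy and polynomial budgets.

| Runs per round | Rounds needed and sufficient |
|---|---|
| $M=1$, as in SEIKO | $\min\{D,\ 1/\alpha\}$ |
| $1\le M\le\sqrt D$ | $\min\{D/M,\ 1/\alpha\}$ |
| $\sqrt D\le M\le\mathrm{poly}(D)$ | $\min\{\sqrt D,\ 1/\alpha\}$ |

Our contribution has two parts. (a) We prove lower bounds that allow arbitrary surrogate rewards and exponentially many noiseless feedback queries. The $D/M$ term already holds for linear rewards, and the $\sqrt D$ term uses parities. (b) We give a matching algorithm for every real-valued reward class. Although the eluder dimension is defined by a sequential process, it never forces more than about $\sqrt D$ sequential rounds.

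## 2 Related Works

**KL-regularized bandits.** Later work has improved the regret bound of Uehara et al. (2024). Zhao et al. (2025) obtain logarithmic regret under bounded eluder dimension, and Ji et al. (2026) give near-optimal bounds for finitely many arms. Their algorithms update the policy after every observation, and their lower bounds concern feedback. Ours hold even when feedback is essentially free.

**Limited adaptivity.** With known actions, doubly logarithmically many batches suffice for multi-armed and linear bandits (Gao et al., 2019; Ruan et al., 2021). Rarely switching optimism uses a number of updates nearly linear in the feature dimension or a version of the eluder dimension (Abbasi-Yadkori et al., 2011; Zhao et al., 2024). Huang et al. (2022) prove deployment lower bounds for linear MDPs, where the obstacle is the unknown dynamics. We know of no published round bound sublinear in $D$ for general classes over an unknown feasible set.

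**Oracle access to generative models.** The closest model is that of Foster et al. (2025). Their learner samples from linear softmax policies in a prescribed parameter set, and they bound its total number of calls from below by a coverage coefficient. We allow every surrogate reward, so polynomially many calls suffice regardless of coverage, and we study their sequential depth. The cost of implementing a single call is a separate question (Moitra et al., 2026).

**Parallel search and borrowed tools.** Instances that reveal one layer per round go back to Karp et al. (1988) and Nemirovski (1994); see also Bubeck et al. (2019). Karp et al. also give a square-root upper bound in the size of the ground set, which for us may be exponential. We use four further classical ideas:

- querying where plausible models disagree (Cohn et al., 1994);
- isolation by hashing or random weights (Valiant and Vazirani, 1986; Mulmuley et al., 1987);
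- normalized stable weights (Kingman, 1975);
- ball-growing decompositions (Awerbuch and Peleg, 1990; Linial and Saks, 1993).

## 3 Preliminaries

**Bandits.** The design space $\mathcal X$ is finite, and our upper bounds do not depend on its size. The pre-trained model generates $\mu=p^{\rm pre}$, whose support $\mathcal X_{\rm pre}$ is the feasible space. The reward $r:\mathcal X\to[0,1]$ vanishes outside $\mathcal X_{\rm pre}$. A feedback query at $x$ returns $r(x)$ plus independent, centered, 1-sub-Gaussian noise. For $\alpha\in(0,1]$, the value of a model $p$ is
$$J_\alpha(p)=\mathbb E_p[r]-\alpha\,\mathrm{KL}(p\|\mu),\qquad J_\alpha^\star=\max_pJ_\alpha(p).$$

**Diffusion models.** Exact KL-regularized fine-tuning on a surrogate reward $\psi:\mathcal X\to\mathbb R$ produces
$$p_\psi(x)\propto\mu(x)\exp(\psi(x)/\alpha).\tag{1}$$
This distribution maximizes $\mathbb E_p[\psi]-\alpha\mathrm{KL}(p\|\mu)$, and the maximum is $\Phi(\psi)=\alpha\log\mathbb E_\mu e^{\psi/\alpha}$.

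By Theorem 1 of Uehara et al. (2024), every SEIKO iterate has the form (1). With optimistic reward $\hat r^{(i)}+\hat g^{(i)}$ and proximal weight $\beta$, the surrogates are $\psi_0=0$ and
$$\psi_i=\frac{\alpha(\hat r^{(i)}+\hat g^{(i)})+\beta\psi_{i-1}}{\alpha+\beta}.$$

**Eluder dimension.** Let $\mathcal F\subseteq[-1,1]^{\mathcal X}$. Designs $x_1,\dots,x_k$ form an *eluder sequence at scale $\rho$* if for each $i$ there are $f_i,f_i'\in\mathcal F$ with
$$\sum_{j<i}(f_i(x_j)-f_i'(x_j))^2\le\rho^2,\qquad |f_i(x_i)-f_i'(x_i)|>\rho .$$
The eluder dimension $\dim_E(\mathcal F,\rho_0)$ is the greatest length of such a sequence at any scale $\rho\ge\rho_0$ (Russo and Van Roy, 2013).

**Notation.** We write $[k]=\{1,\dots,k\}$. Tildes hide factors polylogarithmic in the dimension, the inverse accuracy and the inverse failure probability. All proofs are in Appendix A.

## 4 Problem Statement: Round-Efficient Fine-Tuning

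The learner knows $\mathcal X$, $\mathcal F$ and $\alpha$, but not $\mu$ or $r$.

**Definition 1 (Learner).** An *$(R,M,n,K)$-learner* is a randomized procedure with $R$ rounds. At the start of each round it chooses up to $M$ surrogate rewards, using everything seen so far. It receives $n$ independent samples from each resulting model (1). It may make $K$ feedback queries in total, adaptively and at any designs. It outputs one of the models it has trained.

The learner sees the diffusion model only through samples, and does not inspect its weights. Batched SEIKO is the case $M=1$, for any reward model, uncertainty oracle and proximal weights. The goal is an output $\hat p$ with $J_\alpha(\hat p)\ge J^\star_\alpha-\varepsilon$.

**Assumption 1 (Reward class).** Some $f^\star\in\mathcal F$ equals $r$ on $\mathcal X_{\rm pre}$. The learner knows an integer $D\ge2$ with $D\ge\dim_E(\mathcal F,\,2^{-31}\varepsilon D^{-5/2})$.

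**Example 1 (Linear models).** Let $\mathcal F=\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|_2\le1\}$ with $\phi(x)$ in the unit ball of $\mathbb R^d$. Then $\dim_E(\mathcal F,\rho)=O(d\log(2/\rho))$ for $\rho\le1$ (Russo and Van Roy, 2013). Thus $D=O(d\log(2d/\varepsilon))$ is admissible.

**Example 2 (Parities).** Let $\mathcal X=\mathbb F_2^d$ and let $\mathcal F$ consist of the parities, valued in $\{0,1\}$. Eluder sequences have $\rho<1$, so each witnessing pair agrees exactly on earlier designs. The designs are therefore linearly independent over $\mathbb F_2$, and $D=d$ is admissible.

## 5 Algorithm

Our algorithm, **FLEX** (**FL**attened **EX**ploration), has two components: (a) random surrogate rewards that flatten the pre-trained masses of the cells of a partition, and (b) a partition for which resolving designs in many cells uses up much of the eluder dimension.

Fix $\varepsilon,\delta\in(0,1/2)$ and set
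$$m=\lceil\sqrt D\rceil,\qquad \eta=2^{-28}D^{-2},\qquad \kappa=\frac{\eta}{2\sqrt D},\qquad \Gamma=\{2^\ell\eta:\ell=0,1,\dots\}\cap[0,1],$$
$$S=\lceil\log_2(8/\varepsilon)\rceil,\qquad \delta'=\frac{\delta}{3S},\qquad \xi=\frac{\varepsilon e^{-1/\alpha}}{2S},\qquad \tau=\frac1{\log(1/\xi)}\in(0,1).$$
With $H=O(\sqrt D\log^2D)$ from Theorem 2 below, the schedule is
$$T_0=\Big\lceil\frac{8(D+\log(1/\delta'))}{M}\Big\rceil,\quad T_1=2(T_0+m|\Gamma|),\quad T_2=T_0+\lceil2H\rceil+2,\quad T_3=\lceil\log_2(1/\delta')\rceil .$$

> **Algorithm 1: FLEX**
>
> 1. Initialize the plausible models $V=\mathcal F$ and the active designs $A=\mathcal X$.
> 2. For each stage $w=2,1,\dots,2^{2-S}$:
>    - **Phase 1.** For $t\in[T_1]$, build a partition $\mathcal P_t$ of $A$ from the current $V$ (Section 5.3) and call Round($\mathcal P_t$).
>    - **Phase 2.** Draw $T_3$ independent uniform indices from $[T_1]$. For each drawn $t$, call Round($\mathcal P_t$) $T_2$ times in a row.
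>    - Remove the open designs (Section 5.1) from $A$.
> 3. Fine-tune on $f\mathbf 1_A$ for any $f\in V$, and output the result.
>
> **Round($\mathcal P$).** Train $M$ models in parallel (Section 5.2), take one sample from each, and update $V$ (Section 5.1).

### 5.1 Reward Model Update

The uncertainty oracle is the width
$$g_V(x)=\sup_{f,f'\in V}|f(x)-f'(x)|.$$
Throughout stage $w$ we have $g_V\le w$ on $A$. A design in $A$ is *open* if $g_V(x)>w/2$, and $U$ denotes the set of open designs. A design is *resolved* if $g_V(x)\le\kappa w$.

The samples of a round are processed in order. If a sample $x$ is currently unresolved, we *measure* it. That is, we average enough feedback to get an estimate $\bar y$ within $\kappa w/(2\sqrt D)$ of $r(x)$ with probability at least $1-\delta'/D$. We then set
$$V\leftarrow\{f\in V:\ |f(x)-\bar y|\le\kappa w/(2\sqrt D)\}.$$
The algorithm aborts if $V$ becomes empty.

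### 5.2 Diffusion Model Update

Let $c_1,\dots,c_k$ be the nonempty sets $c\cap U$ with $c\in\mathcal P$, and let $c_0=\mathcal X\setminus U$. For each run, draw independent positive $\tau$-stable variables $W_0,\dots,W_k$, so that $\mathbb Ee^{-sW_i}=e^{-s^\tau}$. Fine-tune on
$$\psi=\alpha\log W_i\ \text{ on }c_i\ \ (i\ge1),\qquad \psi=\alpha\log(\xi W_0)\ \text{ on }c_0 .$$
The next statement follows from a classical property of stable laws.

**Theorem 1 (Explicit form of the explored distribution).** *Suppose $\mu(U)>\xi$, and let $Z(\mathcal P,U)=\sum_{c\in\mathcal P}\mu(c\cap U)^\tau$. Then $Z(\mathcal P,U)>1/e$. Averaged over the weights, a sample lies in $U$ with probability at least $1/2$. Conditionally on this, its law is*
$$\nu=\sum_{c\in\mathcal P}\frac{\mu(c\cap U)^\tau}{Z(\mathcal P,U)}\ \mu(\,\cdot\mid c\cap U).\tag{2}$$

Every cell of open mass at least $\xi$ has weight between $1/e$ and $1$. The sampler is thus nearly uniform over these cells, although the learner does not know which cells they are.

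### 5.3 Partition Update

**Definition 2 (Ladder).** A *$k$-ladder* for $(V,w)$ is a sequence $x_1,\dots,x_k$ for which there are a scale $\rho\in\Gamma$ and pairs $f_i,f_i'\in V$ with
$$|f_i(x_i)-f_i'(x_i)|>\rho w,\qquad |f_i(x_j)-f_i'(x_j)|\le\frac{\rho w}{\sqrt{2k}}\quad(j<i).$$

**Theorem 2 (Many cells force a long ladder).** *There is $H=O(\sqrt D\log^2D)$, depending only on $D$, with the following property. Suppose Assumption 1 holds, $w\ge\varepsilon/4$, $\emptyset\ne V\subseteq\mathcal F$, and $g_V\le w$ on $A$. Then $A$ has a partition, depending only on $(V,A,w,D)$, such that:*

*(i) If $x,z$ share a cell, then $g_{V'}(z)\le g_{V'}(x)+3w/8$ for every nonempty $V'\subseteq V$.*

*(ii) Every $B\subseteq A$ that contains no $m$-ladder meets at most $e^H/2$ cells.*

This is the main structural result, and it explains the square root. Consider a round that resolves half of the distribution (2). If $Z>e^H$, then by (ii) the round uses up $m\approx\sqrt D$ units of eluder dimension. This can happen only $\tilde O(\sqrt D)$ times. If $Z\le e^H$, we can keep the partition fixed. By (i), each further such round halves $Z$, so $\tilde O(\sqrt D)$ of them finish the stage.

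The difficulty is that the partition must be chosen without knowing the feasible space. If we simply rounded the reward values, a tiny cluster of feasible designs could straddle exponentially many cells. The proof rounds only across gaps in a design's set of plausible values, and interpolates elsewhere.

## 6 Round Guarantees

**Theorem 3 (Upper bound).** *Under Assumption 1, for every $M\ge1$ and $\alpha\in(0,1]$ there is an $(R,M,n,K)$-learner with*
$$R=\tilde O\Big(\min\Big\{\frac DM+\sqrt D,\ \frac1\alpha\Big\}\Big),\qquad n\le D,\qquad K=\tilde O(D^7/\varepsilon^2),$$
*whose output satisfies $J_\alpha(\hat p)\ge J_\alpha^\star-\varepsilon$ with probability at least $1-\delta$. If feedback is noiseless, $K=O(D\log(1/\varepsilon))$ suffices.*

FLEX attains the first term of the minimum. A simpler variant with a thresholded uncertainty bonus attains the second. We have not optimized the power of $D$ in the noisy feedback budget.

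## 7 Lower Bounds

We say that a learner *fails* on an instance if, with probability at least $1/2$, every model $p$ that it trains has $J_\alpha(p)\le J_\alpha^\star-1/2$. On that event, both its final suboptimality and its average regret over the trained models are at least $1/2$. Both theorems below hold with noiseless feedback.

**Theorem 4 (Few runs per round, linear rewards).** *Let $\mathcal X=[d]\times\{0,1\}^d$, $\phi(j,z)=e_j$, and $\mathcal F=\{\langle e_j,\phi(\cdot)\rangle:j\in[d]\}$. Put $\Lambda=\log(10d^2n)$. If $K\le2^{d/2}$ and*
$$1\le R\le\min\Big\{\frac d{10M},\ \frac1{80\alpha\Lambda}\Big\},$$
*then every $(R,M,n,K)$-learner fails on some instance realizable by $\mathcal F$ on $\mathcal X_{\rm pre}$.*

**Remark 1 (Batch online setting).** Theorem 4 lies within the linear setting of Corollary 1 of Uehara et al. (2024). With polynomial batch sizes, a batched version of that guarantee needs $\tilde\Omega(\min\{d,1/\alpha\})$ diffusion updates to give average regret below $1/2$. By Example 1 and Theorem 3, this many updates suffice, up to logarithmic factors, to train a near-optimal model.

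**Theorem 5 (Many runs per round).** *Let $\mathcal F$ be the parities on $\mathbb F_2^d$, and put $b=2\lceil\log_2(200dMn)\rceil$. If $K\le2^{d/2}$ and*
$$1\le R\le\min\Big\{\sqrt{\frac d{4b}},\ \frac1{8\alpha b}\Big\},$$
*then every $(R,M,n,K)$-learner fails on some instance realizable by $\mathcal F$ on $\mathcal X_{\rm pre}$.*

Here $M$ enters only through a logarithm. Both classes have eluder dimension at most $d$ at every scale: for the first, an eluder sequence cannot repeat the index $j$, and the second is Example 2. Taking $d=D$ and the larger of the two lower bounds gives the following.

**Corollary 1 (Round complexity).** *Fix $\varepsilon\in(0,1/2)$ and an integer $c\ge8$. Let $n=K=D^c$ and $1\le M\le D^c$. Let $R^\star$ be the least $R$ such that every class obeying the dimension bound of Assumption 1 has an $(R,M,n,K)$-learner that is $\varepsilon$-optimal with probability at least $2/3$ on all its realizable instances. For all sufficiently large $D$ and all $\alpha\in(0,1]$,*
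$$R^\star=\tilde\Theta\Big(\min\Big\{\frac DM+\sqrt D,\ \frac1\alpha\Big\}\Big).$$

## 8 Conclusion

An unknown feasible space makes fine-tuning sequential even when feedback is plentiful. For small $\alpha$, training $M$ models at once gives a nearly linear speed-up until $M\approx\sqrt D$. In the worst case, further polynomial parallelism gains only logarithmic factors.

We do not claim that the $\sqrt D$ term is necessary for each particular class, such as linear models. FLEX also uses partitions and surrogate rewards that may have exponentially long descriptions. It remains open whether its round count can be attained efficiently and with optimal noisy feedback.

## A Proofs

### A.1 Proof of Theorem 1

Put $a_0=\xi\mu(c_0)$ and $a_i=\mu(c_i)$ for $i\ge1$. Using $1/y=\int_0^\infty e^{-sy}\,ds$ and differentiating the Laplace transform, the probability of sampling from $c_i$ is
$$\mathbb E\frac{a_iW_i}{\sum_ja_jW_j}=\int_0^\infty\tau a_i^\tau s^{\tau-1}\exp\Big(-s^\tau\sum_ja_j^\tau\Big)ds=\frac{a_i^\tau}{\sum_ja_j^\tau}.$$
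Since $\psi$ is constant on $c_i$, the conditional law within $c_i$ is $\mu(\cdot\mid c_i)$. This gives (2). Finally, subadditivity of $a\mapsto a^\tau$ gives
$$Z(\mathcal P,U)\ge\mu(U)^\tau>\xi^\tau=1/e\ge a_0^\tau.\qquad∎$$

### A.2 Proof of Theorem 2

For $x\in A$, define its *profile* $h_x:V\to[0,1]$ by
$$h_x(f)=\frac{f(x)-\inf_{f'\in V}f'(x)}{w}.$$
For a pair $e=(f,f')\in V^2$, write $\Delta_e(x)=|h_x(f)-h_x(f')|=|f(x)-f'(x)|/w$. Call $x$ and $z$ *$C$-comparable* if, for all $e\in V^2$,
$$\Delta_e(z)\le C\max\{\Delta_e(x),\eta\},\qquad \Delta_e(x)\le C\max\{\Delta_e(z),\eta\}.\tag{3}$$

We first show that a set without ladders has a large comparable subset. We then round profiles so that comparable sets have few distinguishable roundings. Finally, we cluster the rounded profiles.

**Lemma 1.** *Let $k\le D+1$. If a nonempty $B\subseteq A$ contains no $k$-ladder, then it has a subset of size at least $|B|\exp(-O(k\log^2D))$ whose members are pairwise $8\sqrt{2k}$-comparable.*

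*Proof.* Put $\lambda=\sqrt{2k}$, $q=\lceil\lambda/\eta\rceil$ and $\beta=1/(2q^2|\Gamma|)$. A *cut* of a set $B'$ is a pair $e\in V^2$ and a scale $\rho\in\Gamma$ such that:

- $\Delta_e(z)>\rho$ for some witness $z\in B'$;
- $\Delta_e\le\rho/\lambda$ on at least a $\beta$ fraction of $B'$.

Start from $B$. While a cut exists, pass to the subset where $\Delta_e\le\rho/\lambda$. The witnesses of all later cuts lie in that subset. Hence the witnesses of any $k$ cuts at one scale, in reverse order, would form a $k$-ladder. The process therefore stops after fewer than $k|\Gamma|$ cuts, at a set $B'$ with no cut and $|B'|\ge\beta^{k|\Gamma|}|B|$.

Give $V$ the pseudometric $\max_{x\in B'}|h_x(f)-h_x(f')|$. Suppose that $q+1$ functions are pairwise more than $\eta$ apart. At each $x\in B'$, two of them have profile values within $1/q\le\eta/\lambda$. One pair does so on at least a $1/q^2$ fraction of $B'$, which gives a cut at scale $\eta$. This is impossible, so $V$ has an $\eta$-net $G$ with $|G|\le q$.

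Call $x\in B'$ *exceptional* if some $e\in G^2$ and $\rho\in\Gamma$ satisfy $\Delta_e(x)\le\rho/\lambda$ and $\max_{B'}\Delta_e>\rho$. Since there is no cut, each $(e,\rho)$ accounts for less than a $\beta$ fraction of $B'$. At least half of $B'$ is therefore not exceptional.

Take a nonexceptional $x$, any $z\in B'$ and any $e\in V^2$. Let $e'\in G^2$ approximate $e$, and put $t=\max\{\Delta_e(x),\eta\}$. Then $\Delta_{e'}(x)\le3t$. Choose $\rho=2^\ell\eta$ in $[3\lambda t,6\lambda t]$. We have $\Delta_{e'}(z)\le\rho$: this is trivial if $\rho>1$, and otherwise holds because $x$ is not exceptional. Thus
$$\Delta_e(z)\le6\lambda t+2\eta\le8\lambda t.$$
The nonexceptional designs are therefore pairwise $8\lambda$-comparable. Both $|\Gamma|$ and $\log(1/\beta)$ are $O(\log D)$, which gives the size bound. ∎

**Rounding the profiles.** Put $\zeta=2^{-23}D^{-3/2}$ and $\gamma=1/(128m)$. For $j=0,\dots,15$, let $I_j=[j/16,(j+1)/16]$. For each $x\in A$, define $\chi_{x,j}:[0,1]\to[0,1]$ as follows.

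- *Step case.* If some closed subinterval of $I_j$ of length $\zeta$ misses $h_x(V)$, fix one and let $\theta$ be its midpoint. Set $\chi_{x,j}(y)=\mathbf 1\{y>\theta\}$.
- *Ramp case.* Otherwise, let $\chi_{x,j}(y)$ be $16y-j$ clipped to $[0,1]$.

The *code* of $x$ is the function $u_x=\frac1{16}\sum_j\chi_{x,j}\circ h_x$ on $V$. The sixteen ramps average to the identity, and a step differs from its ramp only in the interior of $I_j$. Hence
$$\|u_x-h_x\|_\infty\le1/16.\tag{4}$$
Call a set of designs *separated* if their codes are pairwise more than $\gamma$ apart in the sup norm.

**Lemma 2.** *Let $1\le C\le16\sqrt D$. A separated set of pairwise $C$-comparable designs has size at most $\exp(O((C^2+m)\log^2D))$.*

*Proof.* Fix one member of the set, with profile $h_0$, and split $[0,1]$ into $1/\eta$ bins of length $\eta$. Let $x$ be any member, with profile $h$. For each $j$, we give a short description that, together with $h_0$, determines $\chi_{x,j}\circ h$ within $\gamma/2$.

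*Describing a threshold.* Fix $\theta\in[0,1]$. For each bin that meets $h_0(V)$, choose $f_i\in V$ whose value $a_i=h_0(f_i)$ lies in it, indexed so that $a_1<a_2<\cdots$. Label that bin by $\mathbf 1\{h(f_i)>\theta\}$. Extend the labels to the other bins without creating new changes of label. By (3), the label of the bin of $h_0(f)$ equals $\mathbf 1\{h(f)>\theta\}$ whenever $|h(f)-\theta|>C\eta$.

We now count the changes. If the label changes between $a_i$ and $a_{i+1}$, let $g$ be the least number $2^\ell\eta$, $\ell\ge0$, that is at least $a_{i+1}-a_i$. The threshold lies between $h(f_i)$ and $h(f_{i+1})$, so $|h(f_i)-\theta|\le Cg$.

Two changes $i,i'$ with the same $g$ thus satisfy $|h(f_i)-h(f_{i'})|\le2Cg$. By (3), $|a_i-a_{i'}|\le2C^2g$. If $g>\eta$, these values are more than $g/2$ apart, and if $g=\eta$, they lie in different bins. So each $g$ accounts for $O(C^2)$ changes, and there are $O(C^2\log D)$ in total. The labeling can be described in $O(C^2\log^2D)$ bits.

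*Step case.* Every value of $h$ is at distance more than $\zeta/2\ge C\eta$ from $\theta$. The labeling determines $\chi_{x,j}\circ h$ exactly.

*Ramp case.* Record the labeling for the midpoint of $I_j$. Also split $I_j$ into $2/\gamma$ equal closed intervals $Q$. For each $Q$, record the smallest run $L_Q$ of consecutive bins containing $\{h_0(f):h(f)\in Q\}$. This takes $O(m\log D)$ further bits.

We claim that
$$h_0(f)\in L_Q\quad\Longrightarrow\quad \mathrm{dist}(h(f),Q)\le2C^2\zeta.\tag{5}$$
Choose two functions with $h$-values in $Q$ whose $h_0$-values lie in the first and last bins of $L_Q$. Every closed subinterval of $I_j$ of length $\zeta$ meets $h(V)$. So these two functions are joined by a finite chain in $V$ whose $h$-values stay in $Q$ and move by at most $2\zeta$ per step. By (3), the $h_0$-values move by at most $2C\zeta$ per step. Every point of $L_Q$ is therefore within $2C\zeta$ of one of them. A second use of (3) proves (5).

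To decode at $f$, look for the first $Q$ with $h_0(f)\in L_Q$. If there is one, return the ramp's value at the midpoint of $Q$. By (5), the error is at most
$$\gamma/4+32C^2\zeta\le\gamma/4+2^{-10}D^{-1/2}\le\gamma/2.$$
If there is none, then $h(f)\notin I_j$. Its distance from the midpoint of $I_j$ exceeds $1/32\ge C\eta$, so the recorded label is the exact value.

Over all sixteen intervals, the description has $O((C^2+m)\log^2D)$ bits. Designs with the same description have codes within $\gamma$, so members of a separated set have different descriptions. ∎

For $k\le D+1$ we have $8\sqrt{2k}\le16\sqrt D$. The two lemmas therefore give
$$B\text{ separated with no $k$-ladder}\quad\Longrightarrow\quad\log|B|=O((k+m)\log^2D).\tag{6}$$

**Building the partition.** All distances below are between codes. Let $\mathcal N$ be a maximal separated subset of $A$, and let $N=|\mathcal N|$. A $(D+1)$-ladder would be an eluder sequence at scale at least $\eta w$, contrary to Assumption 1. By (6), $\log N=O(D\log^2D)$.

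We cluster $\mathcal N$ by ball growing, one color at a time. For a new color, let $W$ be the set of unclustered points. While $W\ne\emptyset$, pick $v\in W$ and write $W(j)$ for the points of $W$ within $4\gamma j$ of $v$. Take the least $j\ge0$ with
$$|W(j+1)|\le N^{1/m}|W(j)|.$$
We have $j\le m-1$, since otherwise $|W(m)|>N$. Make $W(j)$ a cluster of this color, and delete $W(j+1)$ from $W$.

Clusters of one color are more than $4\gamma$ apart. Each color clusters at least an $N^{-1/m}$ fraction of the remaining points. The number of colors is thus at most
$$N^{1/m}\log N+1=\exp(O(\sqrt D\log^2D)).$$
Assign each design in $A$ to a point of $\mathcal N$ within $\gamma$. A cell consists of the designs assigned to one cluster.

*Property (i).* Codes in a cell are within $2\gamma+8\gamma(m-1)\le1/16$ of each other. By (4), profiles in a cell are within $3/16$. Hence $\Delta_e(z)\le\Delta_e(x)+3/8$ for every $e\in V^2$.

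*Property (ii).* Apply (6) with $k=m$ to a maximal separated subset of $B$. This covers $B$ by $\exp(O(\sqrt D\log^2D))$ balls of radius $\gamma$. The points of $\mathcal N$ assigned to the designs in one ball are pairwise within $4\gamma$. Each ball therefore meets at most one cell of each color. Multiplying the two counts proves (ii). ∎

### A.3 Proof of Theorem 3

Fix a stage $w$. Since $w>\varepsilon/4$, Assumption 1 excludes eluder sequences of length $D+1$ at every scale at least $\kappa w$. Call the stage *finished* once $\mu(U)\le\xi$. It then stays finished, because $U$ only shrinks. Until Step 5, all statements concern the execution before any abort.

**Step 1: at most $D$ measurements.** A design is measured only if two members of the current $V$ differ on it by more than $\kappa w$. Those members differ by at most $\kappa w/\sqrt D$ on every design measured earlier in the stage. Thus $D+1$ measurements would form an eluder sequence at scale $\kappa w$.

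**Step 2: few busy rounds.** Consider a round $t$ that starts unfinished, with plausible models $V_t$, open set $U_t$ and distribution $\nu_t$ from (2). Let $B_t$ be the designs of $U_t$ that are resolved at its end. Call the round *busy* if $\nu_t(B_t)<1/2$.

Reveal the runs of the stage one at a time. Let $Y_i$ indicate that the $i$-th sample is measured, and let $\pi_i$ be its conditional expectation given the past. Then
$$\mathbb E[e^{-Y_i}\mid\text{past}]=1-(1-e^{-1})\pi_i\le e^{-\pi_i/2},$$
so $\exp(\sum_i(\pi_i/2-Y_i))$ has expectation at most one. By Step 1 and Markov's inequality, with probability at least $1-\delta'$,
$$\sum_i\pi_i\le2(D+\log(1/\delta')).$$
The runs within a round are independent given its start, and the unresolved set only shrinks. By Theorem 1, all $M$ samples of a busy round have $\pi_i\ge1/4$. On the event above, the stage has at most $T_0$ busy rounds.

**Step 3: half of the Phase 1 partitions are good.** Fix $\rho\in\Gamma$. Take the Phase 1 rounds in which $B_t$ contains an $m$-ladder for $(V_t,w)$ at scale $\rho$, and concatenate one ladder from each in time order.

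The pair attached to an entry from round $t$ lies in $V_t$. It therefore differs by at most $\kappa w$ on entries from earlier rounds. For each of the first $D+1$ entries, the sum of squared differences on its predecessors is at most
$$m\cdot\frac{\rho^2w^2}{2m}+D\kappa^2w^2\le\rho^2w^2.$$
The concatenation thus has length at most $D$, so there are at most $D/m\le m$ such rounds. Over all scales, at most $m|\Gamma|$ rounds have a ladder.

Now let $t$ be an unfinished Phase 1 round that is not busy and has no ladder. The cells meeting $B_t$ carry at least half of $Z(\mathcal P_t,U_t)$, and each contributes at most one. Theorem 2(ii) gives $Z(\mathcal P_t,U_t)\le e^H$.

Call $t$ *good* if this inequality holds or the stage was already finished. Given the bound of Step 2, at least half of the $T_1$ indices are good. Goodness is determined by Phase 1. So the probability that at least half are good and Phase 2 draws no good index is at most $2^{-T_3}\le\delta'$.

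**Step 4: a good partition finishes the stage.** Consider the $T_2$ consecutive rounds that use a good $\mathcal P_t$, and suppose the stage is unfinished at their end. At their start, $Z(\mathcal P_t,U)\le e^H$.

By Theorem 2(i), a cell containing a resolved design has width at most $\kappa w+3w/8\le w/2$ throughout, so it contains no open design. Every round that is not busy therefore halves $Z(\mathcal P_t,U)$. There are at least $2H+2$ such rounds, so at the end
$$Z(\mathcal P_t,U)\le e^H2^{-2H-2}<1/e.$$
This contradicts Theorem 1.

**Step 5: the output.** By a union bound, with probability at least $1-3S\delta'=1-\delta$, all measurements are accurate and all stages finish. Samples are feasible, so $f^\star$ then stays in $V$ and the algorithm never aborts.

At the end, $\mu(\mathcal X\setminus A)\le S\xi$ and $g_V\le2^{1-S}\le\varepsilon/4$ on $A$. The final surrogate $\hat\psi=f\mathbf 1_A$ is thus within $\varepsilon/4$ of $\bar r=r\mathbf 1_A$ on $\mathcal X_{\rm pre}$. Since $r\ge\bar r$,
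$$J_\alpha(p_{\hat\psi})\ge\Phi(\hat\psi)-\varepsilon/4\ge\Phi(\bar r)-\varepsilon/2 .$$
Since $\bar r\ge0$,
$$\mathbb E_\mu e^{r/\alpha}\le\mathbb E_\mu e^{\bar r/\alpha}+S\xi e^{1/\alpha}\le(1+\varepsilon/2)\,\mathbb E_\mu e^{\bar r/\alpha}.$$
Hence $J^\star_\alpha=\Phi(r)\le\Phi(\bar r)+\varepsilon/2$, and the output is $\varepsilon$-optimal.

The number of rounds is $S(T_1+T_2T_3)+1=\tilde O(D/M+\sqrt D)$. There are at most $SD$ measurements. Each uses $O(D(\kappa w)^{-2}\log(D/\delta'))=\tilde O(D^6/\varepsilon^2)$ queries, or one query if there is no noise.

**The bound $\tilde O(1/\alpha)$.** Replace both phases by rounds that train a single model on $\psi=\alpha\log(1/\xi)\mathbf 1_U$ and process $D$ samples from it. While the stage is unfinished, a sample lies in $U$ with probability at least $1/2$, with conditional law $\mu(\cdot\mid U)$.

Steps 1 and 2 apply with this law in place of $\nu_t$ and with $D$ in place of $M$. Every unfinished round that is not busy halves $\mu(U)$. So
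$$\lceil8+8\log(1/\delta')/D\rceil+\lceil\log_2(1/\xi)\rceil=\tilde O(1/\alpha)$$
rounds finish a stage. Step 5 is unchanged. The learner uses whichever schedule is shorter. ∎

### A.4 Proof of Theorem 4

**The instance.** Put $\sigma=1/(8\alpha)$. Independently draw uniform $z_j\in\{0,1\}^d$ and $E_j\in[0,\sigma]$ for $j\in[d]$, and a uniform $j^\star\in[d]$. The feasible designs are $x_j=(j,z_j)$, with $\mu(x_j)\propto e^{-E_j}$. Let $r$ be the indicator of $x_{j^\star}$, which equals $\langle e_{j^\star},\phi\rangle$ on the feasible space.

The hypothesis gives $\log d\le\Lambda\le\sigma$. The point mass at $x_{j^\star}$ then shows
$$J_\alpha^\star\ge1-\alpha(\sigma+\log d)\ge3/4.$$

**A simulated execution.** For a surrogate $\psi$, give $j$ the score $\psi(x_j)/\alpha-E_j$. Say that the run *exposes* $j$ if its score is within $\Lambda$ of the largest score. The unexposed designs have total mass at most $de^{-\Lambda}\le1/10$ under $p_\psi$.

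In the simulation, samples come from $p_\psi$ conditioned on the designs that the run exposes, and all feedback is zero. The simulation is independent of $j^\star$.

**Few indices are exposed.** Fix $j$, and run the simulation with $x_j$ deleted, using the same random seeds. This deleted execution is independent of $(z_j,E_j)$. It agrees with the simulation until $j$ is first exposed. For round $t$ of the deleted execution, define
$$c_t=\max_{\psi\text{ in round }t}\Big[\frac{\psi(x_j)}\alpha-\max_{i\ne j}\Big(\frac{\psi(x_i)}\alpha-E_i\Big)\Big].$$
This quantity is independent of $E_j$.

If $j$ is first exposed in round $t$, then $E_j\le c_t+\Lambda$. If also $E_j<c_t$, then $j$ has the strictly largest score in some run, which happens for at most $RM$ indices in total. Otherwise $E_j\in[c_t,c_t+\Lambda]$, an event of probability at most $\Lambda/\sigma$ for each $t$. Averaging over $j^\star$ gives
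$$\Pr(j^\star\text{ is ever exposed})\le\frac{RM}d+\frac{R\Lambda}\sigma\le\frac15 .$$

If $j^\star$ is never exposed, the feedback queries are those of the execution with $x_{j^\star}$ deleted. These are independent of $z_{j^\star}$, so they include $x_{j^\star}$ with probability at most $K2^{-d}\le1/32$. Here we used $d\ge10$.

**Coupling.** Couple the real and simulated samples optimally for as long as the two histories agree. A first disagreement occurs at a sample with probability at most $RMn\cdot de^{-\Lambda}\le1/10$.

With probability at least $1-\frac15-\frac1{32}-\frac1{10}>\frac12$, the two executions therefore coincide and no run exposes $j^\star$. Every trained model then satisfies $J_\alpha(p)\le p(x_{j^\star})\le1/10$. Averaging over the random instance gives a fixed instance on which the learner fails. ∎

### A.5 Proof of Theorem 5

The following lemma shows that no fixed reweighting is likely to favor a small random set over a much larger pairwise independent one.

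**Lemma 3.** *Let $F:\mathcal X\to(0,\infty)$ be fixed and $1\le N'\le N$. Let $X_1,\dots,X_N$ be pairwise independent and uniform on $\mathcal X$, and let each of $X_1',\dots,X'_{N'}$ be uniform. With $Y=\sum_iF(X_i)$ and $Y'=\sum_iF(X_i')$,*
$$\mathbb E\frac{Y'}{Y+Y'}\le7\sqrt{N'/N}.$$

*Proof.* Put $a=1/\sqrt{NN'}$. Choose $t>0$ with $\Pr(F>t)\le a\le\Pr(F\ge t)$ under the uniform law. Let $\bar F=\min\{F,t\}$ and $v=\mathbb E\bar F$. Then $v\ge ta$ and $\mathrm{Var}(\bar F)\le tv$. Chebyshev's inequality applied to $\sum_i\bar F(X_i)$ gives
$$\Pr(Y<Nv/2)\le\frac{4t}{Nv}\le4\sqrt{N'/N}.$$
The probability that some $F(X_i')$ exceeds $t$ is at most $N'a=\sqrt{N'/N}$. Outside these two events, the ratio is at most $2\sum_i\bar F(X_i')/(Nv)$, whose expectation is $2N'/N$. Adding the three terms proves the lemma. ∎

**The instance.** For $j\in[R+1]$, put $k_j=b(R+1-j)$. Independently draw uniform $a_j\in\mathbb F_2^d$ and $G_j\in\mathbb F_2^{d\times k_j}$. *Layer $j$* is the list
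$$(a_j+G_ju:\ u\in\mathbb F_2^{k_j}).$$
Its entries are uniform and pairwise independent. The last layer is a single point $x^\star$. Let $\mu$ be the law of a uniform entry from the concatenation of all layers, so that $\mu(x^\star)\ge2^{-bR-1}$.

The first $R$ layers span a space of dimension at most
$$\sum_{j\le R}(k_j+1)\le2bR^2\le d/2.$$
With probability at least $1-2^{-d/2}$, the point $x^\star$ lies outside this span. In that case let $r$ be the indicator of $x^\star$. Some parity vanishes on the span and equals one at $x^\star$, so $r$ is realizable on the feasible space. Moreover,
$$J_\alpha^\star\ge1-\alpha(bR+1)\log2\ge3/4.$$
In the remaining case, let $r=0$.

**A simulated execution.** In round $i$, draw samples from the tilt of layers $1,\dots,i$ only, and answer all feedback by zero. Each surrogate $\psi$ chosen in round $i$ is then independent of layers $i,\dots,R+1$.

Let $s_\psi$ be the share of $p_\psi$ contributed by the layers after $i$. Apply Lemma 3 conditionally on $\psi$, with $F=e^{\psi/\alpha}$, $N=2^{k_i}$ and $N'=\sum_{j>i}2^{k_j}\le2^{k_i-b+1}$. Earlier layers only enlarge the denominator, so
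$$\mathbb E\,s_\psi\le10\cdot2^{-b/2}.$$

**Coupling.** While the histories agree, a real and a simulated sample can be coupled to differ with probability at most $s_\psi$. Consider the following four events.

- A first disagreement occurs at a sample. This has probability at most $10RMn\,2^{-b/2}$.
- Some simulated run has $s_\psi>1/4$. By Markov's inequality, this has probability at most $40RM\,2^{-b/2}$.
- A simulated feedback query equals $x^\star$. The simulated history is independent of $x^\star$, so this has probability at most $K2^{-d}\le2^{-d/2}$.
- The point $x^\star$ lies in the span of the other layers. This has probability at most $2^{-d/2}$.

Since $R\le d$ and $2^{b/2}\ge200dMn$, the first two probabilities sum to at most $1/4$. Since $d\ge4b\ge64$, the last two sum to less than $1/4$.

Outside these events the two executions coincide, and every trained model satisfies
$$J_\alpha(p_\psi)\le p_\psi(x^\star)\le s_\psi\le1/4\le J_\alpha^\star-1/2 .$$
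Averaging over the random instance completes the proof. ∎
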